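# Mean Outage Capacity Without Feedback: Orthogonal Designs and Uncomputability for Five-State MIMO Fading

Claude

*Autonomous unpublished manuscript*

## Abstract

When the receiver's channel estimate is not fed back, one codeword must serve all values of the estimate. We study the largest mean rate that meets an outage constraint in this setting, for slowly fading Gaussian channels with finitely many states. With a perfect estimate this is the expected capacity of the broadcast approach, whose determination for multiple-antenna (MIMO) channels is a long-standing problem. We prove that no algorithm computes it, even to within a fixed additive constant. The result holds for five states and an unrestricted number of antennas, with either a perfect estimate, or a one-bit estimate and outage probability below 1/4. It also holds for one antenna and a perfect estimate when codewords span several fading blocks with dependent gains, the numbers of blocks and states being unrestricted.

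The proof rests on a coding theorem for a class of non-degraded channels. Under an explicit power condition, their capacity meets a closed-form bound if and only if certain orthogonal space-time designs exist with arbitrarily small defect. In examples, this theorem gives the exact capacity and the exact number of letters that superposition coding needs to reach it.

## 1. Introduction

A slowly fading link often has to be used before the transmitter knows its quality. The receiver can estimate the channel state, but the feedback path may be too slow or absent. It is then natural to ask how much information can be delivered on average under a guarantee on the error probability.

We first recall the model. A state $\theta$ is drawn from a finite set and stays fixed during a codeword. The received signal is

$$
Y[i]=H_\theta X[i]+Z[i],\qquad i=1,\dots,n, \tag{1}
$$

where $X[i]\in\mathbb R^m$, $H_\theta$ is an $m\times m$ matrix, and the noise is i.i.d. $\mathcal N(0,I_m)$. General matrices describe a MIMO link. Diagonal matrices describe a single-antenna link whose codewords span $m$ fading blocks or subcarriers. The receiver holds an estimate $\hat\theta_R$ of the state.

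Outage capacity [2] is the largest rate sustained outside a set of states of probability $\gamma$. Piantanida, Matz and Duhamel [1] conditioned this notion on the estimates $\hat\theta=(\hat\theta_R,\hat\theta_T)$ of the two terminals. For discrete memoryless channels $W_\theta$ they obtained the rate

$$
\max_{P_X}\ \sup_{\Lambda:\,\Pr(\Lambda\mid\hat\theta)\ge1-\gamma}\ \inf_{\theta\in\Lambda} I(P_X,W_\theta), \tag{2}
$$

and proposed its mean over $\hat\theta$ as the measure of performance. Formula (2) selects a code for each value of the estimate, so its mean is attained when the transmitter learns $\hat\theta_R$. Without feedback the mean is only an upper bound. The delivered rate may still follow $\hat\theta_R$, but the encoder may not. This is the case considered here.

For $\hat\theta_R=\theta$ the problem goes back to Cover [3]. Its value is called the expected capacity [4], and layered coding for it is known as the broadcast approach [5]. One antenna and one block give a degraded broadcast channel, to which Bergmans' converse applies [6]. Two MIMO states are covered by the theorem of Geng and Nair [7]. For several blocks there are special cases and bounds [8], [9], and the survey [10, Sec. 2.6.3] lists the MIMO problem as open.

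We show that the general problem has no computable solution. Uncomputable capacities were previously found for channels with finite-state memory [11], [12]. Closest to our setting is the recent uncomputability theorem for memoryless Gaussian networks that carry one message from a source to a destination [13]. The channel (1) has no relays, and five possible matrices suffice. Each of its states alone has an elementary capacity.

Section 2 states the coding theorem and the uncomputability result, and Section 3 proves them. Section 4 evaluates the capacity of explicit channels. The main analytic step, which extracts an orthogonal design from an arbitrary nearly optimal code, is proved in the appendix.

## 2. Problem Statement and Main Results

Logarithms are natural, and rates are per use of the vector channel (1). A fixed matrix $M$ applied to a block of $n$ channel uses stands for $M\otimes I_n$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm.

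### 2.1 Problem Definition

Let $\hat\theta_R$ be a function of $\theta$. A code of length $n$ consists of:

- an encoder $\varphi:\{0,1\}^b\to\mathbb R^{mn}$ with $\|\varphi(w)\|^2\le mnP$ for all $w$;
- for each value of $\hat\theta_R$, a set $S(\hat\theta_R)\subseteq\{1,\dots,b\}$ and a decoder for the bits of $w$ in these positions.

Let $e_{\max}(\theta)$ be the error probability in state $\theta$, maximized over $w$. A mean rate $R$ is *$\gamma$-achievable* if, for every $\epsilon>0$ and all large $n$, some code satisfies

$$
\frac{\log 2}{n}\,\mathbb E\,|S(\hat\theta_R)|\ge R-\epsilon,
\qquad
\Pr\big(e_{\max}(\theta)\le\epsilon\mid\hat\theta_R\big)\ge1-\gamma\quad\text{for every }\hat\theta_R .
\tag{3}
$$

The *mean outage capacity without feedback*, $\bar C$, is the supremum of these rates. For $\hat\theta_R=\theta$ and any $\gamma<1$ it is the expected capacity. The codes constructed below have nested sets $S(\hat\theta_R)$, so all results remain true if nesting is required.

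### 2.2 Coding Theorem

A family $\mathcal B=(B_1,\dots,B_\ell)$ of real $r\times m$ matrices, $r\le m$, is *balanced* if

$$
\frac1\ell\sum_{k=1}^{\ell}B_k^TB_k=I_m. \tag{4}
$$

Given a balanced family, a gain $g>1$ and a probability $p\in(1/g,1)$, consider the channel with $\ell+1$ states

$$
H_0=I_m\ \text{ with probability }1-p,
\qquad
H_k=\sqrt g\,B_k\ \text{ with probability }p/\ell,
\tag{5}
$$

where $B_k$ is padded with zero rows. Put

$$
f(x)=p\log(1+gx)-\log(1+x),\qquad \sigma=\frac{pg-1}{g(1-p)},\qquad
C^*=\frac m2\log(1+P)+\frac r2 f(\sigma).
\tag{6}
$$

The function $f$ is strictly increasing on $[0,\sigma]$ and strictly decreasing on $[\sigma,\infty)$.

A *design of length $n$* for $\mathcal B$ is a matrix $L\in\mathbb R^{mn\times rn}$ such that each of the square matrices $B_kL$ is orthogonal. It is a linear space-time code that every $B_k$ sees as an orthogonal map. The orthogonal designs of [17] have this property for all channel directions, whereas we require it for finitely many. The *defect* of $\mathcal B$ at length $n$ is

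$$
\delta_n(\mathcal B)=\min_L\ \max_k\ \min_{O\text{ orthogonal}}\frac{\|B_kL-O\|}{\sqrt{rn}} . \tag{7}
$$

The minimum is attained whenever $\sum_kB_k^TB_k$ is invertible. Thus $\delta_n=0$ exactly when a design of length $n$ exists.

Let $Y_\theta$ be the output for an input $X\in\mathbb R^{mn}$ in state $\theta$. The mean rate of two-layer, $n$-letter superposition coding is

$$
C_n=\frac1n\sup\Big[\min_{\theta}I(U;Y_\theta)+p\min_{k\ge1}I(X;Y_k\mid U)\Big]. \tag{8}
$$

The supremum is over all pairs $(U,X)$, Gaussian or not, that are independent of the noise and satisfy $\mathbb E\|X\|^2\le mnP$.

**Theorem 2.1.** *Consider the channel (5) for a balanced family, and assume*

$$
(1+gP)^r\ge(pg)^r(1+P)^m. \tag{9}
$$

*Let either $\hat\theta_R=\theta$ and $0\le\gamma<1$, or $\hat\theta_R=\mathbf 1\{\theta\ne0\}$ and $0\le\gamma<1/\ell$. Then:*

1. *$C_n\le\bar C\le C^*$ for every $n$.*
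2. *$\bar C=C^*$ if and only if $\inf_n\delta_n(\mathcal B)=0$.*
3. *$C_n=C^*$ if and only if $\mathcal B$ has a design of length $n$.*

Condition (9) is used only in the direct part. Statement 2 turns a question about all codes into a question about matrices, and this leads to our main result. In it, a channel is specified exactly, by real algebraic gains and by rational power and state probabilities.

**Theorem 2.2.** *Fix one of the following classes of channels (1).*

- *(a) Five states $0,\dots,4$ with probabilities $\frac9{10},\frac1{40},\frac1{40},\frac1{40},\frac1{40}$, any number of antennas, $\hat\theta_R=\theta$, and a fixed $\gamma\in[0,1)$.*
- *(b) The same channels, with the one-bit estimate $\hat\theta_R=\mathbf 1\{\theta\neq0\}$ and a fixed $\gamma\in[0,1/4)$.*
- *(c) Diagonal matrices, any numbers of blocks and states, $\hat\theta_R=\theta$, and a fixed $\gamma\in[0,1)$.*

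*No algorithm, given a channel of the class, lists rational upper bounds on $\bar C$ whose infimum is $\bar C$. Moreover, there is no constant $\Delta$ for which an algorithm returns $\bar C$ to within $\Delta$ on the whole class.*

The usual Gaussian capacity formulas optimize logarithms of determinants over a compact set of covariance matrices of known size. Such a formula can be evaluated to any precision, so none describes $\bar C$ on these classes. The theorem also excludes every computable hierarchy of converse bounds that is tight in the limit. It concerns algorithms for a whole class, and does not assert that an individual capacity is a noncomputable number.

A complex channel with real gains amounts to two uses of a real channel. Theorem 2.2 therefore holds for complex signals too.

## 3. Proof of the Main Results

Write $N=rn$. We consider sequences of matrices attached to lengths $n=n_j$, which need not tend to infinity. The notation $M\approx M'$ means $\|M-M'\|/\sqrt n\to0$ as $j\to\infty$. This relation is preserved under multiplication by matrices of bounded operator norm.

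We use one rounding fact. Let $A$ have no more rows than columns. Replacing its singular values by ones gives a matrix $O$ with

$$
OO^T=I,\qquad \|A-O\|\le\|AA^T-I\|=\|A^TA-O^TO\|, \tag{10}
$$

because $|x-1|\le|x^2-1|$ for $x\ge0$. If $A$ is square, then $O$ is orthogonal.

### 3.1 An Extremal Inequality and Its Near-Equality Cases

For the channel (5) and an input $X\in\mathbb R^{mn}$ with finite second moment, define

$$
\Phi(X)=\frac2N\Big[\frac p\ell\sum_{k=1}^\ell I(X;Y_k)-I(X;Y_0)\Big].
$$

**Theorem 3.1.** *For a balanced family, every such $X$ satisfies $\Phi(X)\le f(\sigma)$. If inputs $X_j$ of lengths $n_j$ satisfy $\Phi(X_j)\to f(\sigma)$, then $\delta_{n_j}(\mathcal B)\to0$.*

The proof is in Appendix A. We now deduce the coding theorem.

*Proof of Theorem 2.1, converse part.* For a pair $(U,X)$ as in (8), put

$$
D(U,X)=I(U;Y_0)+\frac p\ell\sum_kI(X;Y_k\mid U).
$$

Since $I(U;Y_0)=I(X;Y_0)-I(X;Y_0\mid U)$, we have

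$$
D(U,X)=I(X;Y_0)+\frac N2\int\Phi(X\mid U=u)\,dP_U(u)\le nC^*. \tag{11}
$$

Here we used $I(X;Y_0)\le\frac{mn}2\log(1+P)$ and Theorem 3.1.

Suppose that $D/n\to C^*$ along a sequence of pairs. Then the integral in (11) tends to $f(\sigma)$. For each pair, choose $u$ such that the conditional second moment is finite and $\Phi(X\mid U=u)$ is at least the integral. Theorem 3.1 gives

$$
D/n\to C^*\quad\Longrightarrow\quad\delta_n\to0. \tag{12}
$$

The bracket in (8) is at most $D$. Applying (12) with $n$ fixed shows that $C_n=C^*$ implies $\delta_n=0$.

Now take a code satisfying (3). Under either assumption on the estimate, each state has conditional probability larger than $\gamma$. Hence $e_{\max}(\theta)\le\epsilon$ in every state. Let $S_\theta$ be the set decoded in state $\theta$. Let $w$ be uniform, $X=\varphi(w)$, and let $U$ consist of the bits in $S_0$. Fano's inequality gives

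$$
(1-\epsilon)|S_0|\log2\le I(U;Y_0)+\log2,
$$

$$
(1-\epsilon)|S_k\setminus S_0|\log 2\le I(X;Y_k\mid U)+\log 2 .
$$

Also $\mathbb E|S_\theta|\le|S_0|+\frac p\ell\sum_k|S_k\setminus S_0|$. Therefore

$$
(1-\epsilon)(R-\epsilon)\le\frac{D(U,X)+2\log2}{n}.
$$

Let $\epsilon\to0$ and $n\to\infty$. By (11), $\bar C\le C^*$. By (12), equality implies $\inf_n\delta_n=0$.

*Direct part.* Apply superposition coding [18, Ch. 5] to blocks of $n$ channel uses. Cloud centers of rate below $\min_\theta I(U;Y_\theta)$ per block are decodable in all states. Satellites of rate below $\min_kI(X;Y_k\mid U)$ are then decodable in the states $k\ge1$. A training prefix of negligible length and energy lets the decoder identify the channel matrix among the finitely many candidates.

To obtain small maximal error, sum the error probabilities over the states, counting a power violation as an error. Keep the better half of the clouds, and in each of them the better half of the satellites. Renumbering satellites within a cloud is harmless, since every state that decodes a satellite also decodes its cloud. Thus $C_n\le\bar C$.

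It remains to show that $C_n\ge C^*-O(\delta_n)$, with a constant independent of $n$. Let $L_0$ and $O_1,\dots,O_\ell$ attain (7), and put

$$
L=\frac1\ell\sum_kB_k^TO_k .
$$

Stacking the matrices $B_k/\sqrt\ell$ gives an isometry by (4), and so does stacking the $O_k/\sqrt\ell$. Hence $L$ is a contraction. Moreover,

$$
\|L-L_0\|=\Big\|\frac1\ell\sum_kB_k^T(O_k-B_kL_0)\Big\|\le\delta_n\sqrt N .
$$

Consequently $M_k=B_kL$ is within $(1+\sqrt\ell)\delta_n\sqrt N$ of $O_k$. Its singular values therefore differ from one by $O(\delta_n)$ in root mean square.

By (6), $pg=(1+g\sigma)/(1+\sigma)$. The ratio $(1+gx)/(1+x)$ increases with $x$, so (9) implies $P\ge\sigma$. We may thus take independent vectors

$$
U\sim\mathcal N(0,PI-\sigma LL^T),\qquad \xi\sim\mathcal N(0,I_N),
$$

and set $X=U+\sqrt\sigma L\xi$. Then $X\sim\mathcal N(0,PI)$. Since $L$ is a contraction,

$$
\begin{aligned}
I(U;Y_0)&\ge\tfrac{mn}2\log(1+P)-\tfrac N2\log(1+\sigma),\\
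I(X;Y_k\mid U)&=\tfrac12\log\det(I+g\sigma M_kM_k^T)=\tfrac N2\log(1+g\sigma)+O(n\delta_n),\\
I(X;Y_k)&\ge\tfrac12\log\det(I+gPM_kM_k^T)=\tfrac N2\log(1+gP)+O(n\delta_n).
\end{aligned}
$$

The error terms follow because $x\mapsto\log(1+ax^2)$ is Lipschitz for each $a>0$.

Subtract the second line from the third. By (9), $I(U;Y_k)$ is at least the right side of the first line, up to $O(n\delta_n)$. Substitution in (8) gives $C_n\ge C^*-O(\delta_n)$, which completes all three statements. ∎

### 3.2 From Graph Colorings to Designs

An *operator coloring* of a finite graph assigns to each vertex $v$ three orthogonal projections $\Pi_{v,1},\Pi_{v,2},\Pi_{v,3}$ with sum $I$, all on one space $\mathbb C^d$. Its *conflict* is

$$
\frac1d\sum_{\text{edges }uv}\ \sum_{c=1}^3\operatorname{tr}(\Pi_{u,c}\Pi_{v,c}).
$$

The conflict is zero exactly when $\Pi_{u,c}\Pi_{v,c}=0$ for all edges and colors. The following known result is our only input from computability theory.

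**Theorem 3.2 ([14], [15]).** *There is an algorithm that maps each Turing machine to a finite graph with the following properties. If the machine halts, the graph has an operator coloring with conflict zero. Otherwise, the conflicts of its operator colorings are bounded away from zero, uniformly in $d$.*

Indeed, the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [14] produces a synchronous nonlocal game. This game has a perfect finite-dimensional strategy if the machine halts, and entangled value at most $1/2$ otherwise. Harris [15], building on Ji [16], converts any synchronous game into the 3-coloring game of an explicit graph. The conversion preserves, in both directions, the existence of a perfect finite-dimensional strategy and the existence of a perfect limit of finite-dimensional strategies.

We may postpone the normalization (4) when constructing families. If $\Sigma=\frac1\ell\sum_kB_k^TB_k$ is invertible, then $(B_k\Sigma^{-1/2})_k$ is balanced and has the same defects.

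**Lemma 3.3.** *From a Turing machine one can compute a balanced family with $r=3$ and algebraic entries, in which each matrix selects and rescales three coordinates. If the machine halts, then $\delta_n=0$ for some $n$. Otherwise $\inf_n\delta_n>0$.*

*Proof.* Take the graph of Theorem 3.2. Introduce a coordinate $(v,c)$ for each vertex and color, and a coordinate $(e,c)$ for each edge and color. The family has one coordinate-selection matrix for each of the triples

$$
\{(v,1),(v,2),(v,3)\}
\qquad\text{and}\qquad
\{(u,c),(v,c),(e,c)\},\quad e=uv .
$$

The matrix $\Sigma$ is diagonal and invertible, so normalization only rescales coordinates. We work with the unnormalized family. A design assigns an $n\times3n$ block row to each coordinate, such that every triple stacks to an orthogonal matrix.

Suppose a coloring on $\mathbb C^d$ has conflict zero. Regard it as acting on $\mathbb R^{2d}$, and take the direct sum over the three cyclic shifts of the colors. With $n=2d$, every $\Pi_{v,c}$ is now a real projection of rank $n$ on $\mathbb R^{3n}$. For $e=uv$, the matrix $\Pi_{e,c}=I-\Pi_{u,c}-\Pi_{v,c}$ is also a projection of rank $n$. Give each coordinate a block row formed by an orthonormal basis of the range of its projection. This is a design.

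Conversely, suppose $\delta_n\to0$ along a sequence. For each vertex $v$, let $Q_{v,1},Q_{v,2},Q_{v,3}$ be the block rows of the orthogonal matrix approximating its triple. The projections $\Pi_{v,c}=Q_{v,c}^TQ_{v,c}$ form an operator coloring in dimension $3n$.

For an edge $uv$, the matrices $Q_{u,c}$ and $Q_{v,c}$ are $\approx$ two different block rows of one orthogonal matrix. Hence $Q_{u,c}Q_{v,c}^T\approx0$, and

$$
\frac1n\operatorname{tr}(\Pi_{u,c}\Pi_{v,c})=\frac1n\|Q_{u,c}Q_{v,c}^T\|^2\to0 .
$$

The conflict tends to zero, so the machine halts. ∎

### 3.3 Reduction to Five States

The next lemma trades states for antennas. Three matrices force an unknown orthogonal matrix to be block diagonal, and a fourth imposes all relations between its blocks at once.

**Lemma 3.4.** *From a balanced family $\mathcal B$ with algebraic entries one can compute a balanced family $\mathcal B'$ of four $r'\times m'$ matrices with algebraic entries and $m'\le3r'$, such that:*

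- *$\delta_n(\mathcal B)=0$ implies $\delta_n(\mathcal B')=0$;*
- *$\inf_n\delta_n(\mathcal B')=0$ implies $\inf_n\delta_n(\mathcal B)=0$.*

*Proof.* Put $r'=2r\ell$, and view $\mathbb R^{r'}$ as the direct sum of $\ell$ blocks $\mathbb R^r\oplus\mathbb R^r$. Define isometries $J:\mathbb R^r\to\mathbb R^{r'}$ and $V:\mathbb R^m\to\mathbb R^{r'}$ by

$$
J\xi=\ell^{-1/2}\big((0,\xi)\big)_{k\le\ell},
\qquad
Vx=\ell^{-1/2}\big((B_kx,0)\big)_{k\le\ell}.
$$

Let the columns of $W$ be an orthonormal basis of the orthogonal complement of the range of $V$. Let $E$ be the diagonal matrix that multiplies the $k$th block by $k$.

For $x=(x_1,x_2,x_3)\in\mathbb R^{r'}\times\mathbb R^{r'}\times\mathbb R^{m-r}$, define

$$
B_1'x=x_1,\quad B_2'x=x_2,\quad B_3'x=(I+E^2)^{-1/2}(x_1+Ex_2),\quad B_4'x=(J^Tx_1,\,W^Tx_2,\,x_3).
$$

Each output has $r'$ coordinates. Together the outputs determine $x$, so the family can be normalized. Condition (4) implies $m\le r\ell$, whence $m'=2r'+m-r\le3r'$.

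Let $L$ be a design for $\mathcal B$, and put

$$
T=\bigoplus_{k=1}^\ell\begin{pmatrix}0&B_kL\\-(B_kL)^T&0\end{pmatrix}.
$$

This matrix is orthogonal and skew-symmetric, and it commutes with $E$. Therefore $(I+ET)(I+ET)^T=I+E^2$. Also $TJ=VL$, so $W^TTJ=0$. The rows of $J^T$ and of $W^TT$ are thus jointly orthonormal. Complete them to an orthogonal matrix by further rows $L_3$. The matrix with block rows $I,T,L_3$ is a design for $\mathcal B'$.

Conversely, take a sequence of matrices whose defects for $\mathcal B'$ tend to zero. After multiplying on the right by orthogonal matrices, we may assume that the first block row is $\approx I$ and the second is $\approx T$, with $T$ orthogonal.

The condition for $B_3'$ gives $(I+ET)(I+ET)^T\approx I+E^2$. Thus $M=ET$ satisfies $M^T\approx-M$, and

$$
T^TE^2T=M^TM\approx MM^T=E^2 .
$$

Hence $E^2T\approx TE^2$. For the blocks of $T$ this reads $(i^2-k^2)T_{ik}\approx0$. It follows that $T_{ik}\approx0$ for $i\ne k$, and then that $T_{kk}^TT_{kk}\approx I$.

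The condition for $B_4'$ says that $J^T$ and $W^TT$ are $\approx$ disjoint sets of rows of an orthogonal matrix. Hence $W^TTJ\approx0$. With the contraction $L=V^TTJ$, we obtain $TJ\approx VL$. The $k$th block of this relation is

$$
T_{kk}\begin{pmatrix}0\\I\end{pmatrix}\approx\begin{pmatrix}B_kL\\0\end{pmatrix}.
$$

Therefore $(B_kL)^T(B_kL)\approx I$ for every $k$. By (10), $\delta_n(\mathcal B)\to0$. ∎

*Proof of Theorem 2.2.* Given a Turing machine, form the family of Lemma 3.3. For classes (a) and (b), apply Lemma 3.4 to it. Let $r\times m$ now denote the size of the resulting matrices. Choose

$$
g\ge 5m/r\ \text{ an integer},\qquad p=\frac2{g+1},\qquad P=\frac3g .
$$

Condition (9) holds, because $1+gP=4$, $pg<2$, and $(1+P)^m\le e^{3r/5}<2^r$.

For (a) and (b) we can take $g=19$, which gives the stated probabilities. For (c), the matrices (5) are diagonal after the outputs are reordered. In each case Theorem 2.1 and the lemmas yield

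$$
\bar C=C^*\ \text{ if the machine halts},\qquad \bar C<C^*\ \text{ if it does not}. \tag{13}
$$

Suppose an algorithm listed upper bounds with infimum $\bar C$. The number $C^*$ is computable, so we could search the list for a bound strictly below $C^*$. By (13), the search ends exactly when the machine does not halt. Running it in parallel with the machine would decide the halting problem.

Finally, replace each $H_\theta$ by the direct sum of $t$ copies of itself. The new channel belongs to the same class. One use of it is $t$ uses of the old channel, so its capacity is $t\bar C$. An algorithm with additive error $\Delta$ would thus give $\bar C$ to within $\Delta/t$ for every $t$. This would provide the list just excluded. ∎

## 4. Numerical Results and Discussion

Theorem 2.1 also solves concrete channels whose states are not ordered by degradation.

### 4.1 Channel Model

Take $m=2$ transmit antennas, $r=1$, and three directions

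$$
B_k=\sqrt2\,\big(\cos(2\pi k/3),\ \sin(2\pi k/3)\big),\qquad k=1,2,3 .
$$

This family is balanced. In state $0$ both antennas are received with unit gain. In state $k$ the receiver sees one strong path in direction $B_k$. Its estimate tells it only whether a strong path is present.

Let $g=100$, $p=1/4$, $P=1$ and $\gamma=0.01$. Then $\sigma=0.32$, and (9) reads $101\ge100$.

### 4.2 Results and Discussion

Since $B_1+B_2+B_3=0$ and three signs cannot sum to zero, there is no design of length one. For length two, let $Q$ be the plane rotation by $\pi/2$, and give $L$ the block rows $I/\sqrt2$ and $Q/\sqrt2$. Each $B_kL$ is then a rotation. Theorem 2.1 gives

$$
C_1<C_2=\bar C=\log2+\tfrac18\log33-\tfrac12\log1.32 .
$$

Single-letter superposition is therefore strictly suboptimal with two antennas and four states, whatever the law of $(U,X)$. The table compares several schemes at the same power per codeword.

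| Scheme | Mean rate (bits per use) |
|---|---|
| No feedback, one rate for all states | 1.000 |
| No feedback, two white Gaussian layers with the best power split | 1.418 |
| No feedback, capacity $\bar C$ | 1.430 |
| Estimate fed back, mean of the Gaussian version of (2) | 1.706 |

The second entry gives power $24/175$ per antenna to the satellite layer. The last entry is $\frac34+\frac18\log_2201$. Thus the single feedback bit is worth about $0.276$ bit per channel use.

The number of letters needed grows quickly with the number of antennas. Let $e_a$ denote the coordinate vectors, and consider the balanced family of $m^2$ rows

$$
\sqrt m\,e_a^T,\qquad \sqrt{m/2}\,(e_a\pm e_b)^T\quad(a<b).
$$

Up to scaling, a design is a set of orthogonal $n\times n$ matrices $A_1,\dots,A_m$ with $A_aA_b^T+A_bA_a^T=0$ for $a\ne b$. By the Hurwitz–Radon theorem (see [17]), such a set exists exactly when $m\le\rho(n)$. Here $\rho(n)=8\alpha+2^\beta$ if $n$ is an odd multiple of $2^{4\alpha+\beta}$ with $0\le\beta\le3$.

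Under the hypotheses of Theorem 2.1, these channels therefore have $\bar C=C^*$ for every $m$, and

$$
C_n=\bar C\quad\Longleftrightarrow\quad\rho(n)\ge m .
$$

In particular, reaching capacity takes at least $2^{(m-2)/2}$ letters.

For general five-state channels of the form (5), the least $n$ with $C_n=\bar C$, when it exists, has no computable bound. The existence of a design of a given length is decidable, since it is a system of real polynomial equations. A computable bound would thus decide the halting problem through Theorem 2.1 and Lemmas 3.3 and 3.4.

## 5. Conclusions

We studied the mean rate under an outage constraint when the receiver's estimate is unavailable to the transmitter. For balanced Gaussian channels satisfying (9), we gave an upper bound and showed that orthogonal designs decide when it is attained. It follows that the expected capacity of slowly fading MIMO channels has no computable characterization, even with five states. The same holds for one antenna when codewords span many blocks with dependent gains.

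Two MIMO states admit a formula, and our argument leaves three and four states undecided. It also does not cover a fixed number of antennas, independent gains across blocks, or particular laws such as Rayleigh and Ricean fading.

## A. Auxiliary Results

This appendix proves Theorem 3.1. Let $X$ take finitely many values in $\mathbb R^{mn}$. For $s\in[0,\infty)^\ell$ and independent standard Gaussian vectors $Z_k$, put

$$
Y(s)=\big(\sqrt{s_k}\,B_kX+Z_k\big)_{k\le\ell},\qquad F(s)=\frac2N\,I\big(X;Y(s)\big).
$$

Define the random matrices

$$
K=\operatorname{Cov}\big(X\mid Y(s)\big),\qquad G_k=K^{1/2}B_k^TB_kK^{1/2}.
$$

**Lemma A.1 ([19]–[21]).** *The function $F$ is continuous on $[0,\infty)^\ell$ and smooth in the interior, where*

$$
\partial_kF=\frac1N\,\mathbb E\operatorname{tr}G_k,
\qquad
\partial_i\partial_kF=-\frac1N\,\mathbb E\operatorname{tr}(G_iG_k). \tag{14}
$$

*In particular, $F$ is concave.*

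*Proof.* We recall the argument. Since $X$ has finite support, continuity and smoothness follow by dominated convergence. The first identity is the relation between mutual information and mean square error [19], applied conditionally on the other observations.

For the second, realize the $i$th observation as the process $tB_iX+\beta(t)$, $t\le s_i$, where $\beta$ is a Brownian motion. The conditional mean $\hat X$ obeys the filtering equation $d\hat X=KB_i^T\,d\nu$, with $\nu$ the innovation Brownian motion. Since $\mathbb EK=\mathbb E XX^T-\mathbb E\hat X\hat X^T$, this gives

$$
\partial_i\,\mathbb EK=-\mathbb E\,[KB_i^TB_iK].
$$

Multiplying by $B_k^TB_k$ and taking traces proves the identity. The Hessian is the negative of a Gram matrix, so $F$ is concave. ∎

*Proof of Theorem 3.1.* For fixed $n$, mutual information across a Gaussian channel is continuous under mean-square convergence of the input [22]. Approximating each input, we may therefore assume that it has finite support.

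**Step 1: the inequality.** Let $s^\circ=(1/\ell,\dots,1/\ell)$. The vector $\sum_k\sqrt{s_k}B_k^T(\sqrt{s_k}B_kX+Z_k)$ is a sufficient statistic for $X$. At $s=s^\circ$ it equals $X$ plus standard Gaussian noise, by (4). Hence

$$
\Phi(X)=\frac p\ell\sum_kF(ge_k)-F(s^\circ).
$$

Define $\sigma_k\ge0$ by $F(ge_k)=\log(1+g\sigma_k)$. The entropy power of $B_kX+Z_k/\sqrt t$ is $e^{F(te_k)}/t$. For $t\le g$, this vector arises from the one with $t=g$ by adding independent Gaussian noise of variance $1/t-1/g$. As in Bergmans' converse [6], the entropy power inequality gives

$$
\frac{e^{F(te_k)}}t\ge\frac{1+g\sigma_k}g+\frac1t-\frac1g=\sigma_k+\frac1t .
$$

Together with concavity, this yields

$$
F(s)\ge\sum_k\frac{s_k}t\log(1+t\sigma_k)
\qquad\text{whenever } 0<t=\sum_ks_k\le g. \tag{15}
$$

Taking $s=s^\circ$, we obtain

$$
\Phi(X)\le\frac1\ell\sum_kf(\sigma_k)\le f(\sigma). \tag{16}
$$

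**Step 2: a point with controlled derivatives.** Suppose now that $\Phi(X_j)\to f(\sigma)$. We omit the index $j$. By (16) and the strict monotonicity of $f$ on either side of $\sigma$, every $\sigma_k$ tends to $\sigma$. Consequently $F(s^\circ)\to\log(1+\sigma)$.

Put $q(s)=\log(1+\sigma\sum_ks_k)$. Fix a closed ball centered at $s^\circ$ on which all $s_k>0$ and $\sum_ks_k<g$. By (15), there are positive numbers $\eta\to0$ such that

$$
F\ge q-\eta\ \text{ on the ball},\qquad F(s^\circ)\le q(s^\circ)+\eta .
$$

We use a penalization familiar from the theory of viscosity solutions [23]. Let $s^*$ minimize

$$
F(s)-q(s)+\sqrt\eta\,\|s-s^\circ\|^2
$$

over the ball. Comparison with $s^\circ$ gives $\|s^*-s^\circ\|^2\le2\sqrt\eta$, so $s^*$ is eventually an interior point. The conditions for an interior minimum give

$$
\nabla F(s^*)=\nabla q(s^*)-2\sqrt\eta\,(s^*-s^\circ),
\qquad
\nabla^2F(s^*)\succeq\nabla^2q(s^*)-2\sqrt\eta\,I .
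$$

Let $\kappa=\sigma/(1+\sigma)$, and evaluate $K$ and $G_k$ at $s^*$. By (14), for each fixed $v\in\mathbb R^\ell$,

$$
\frac1N\,\mathbb E\operatorname{tr}G_k=\kappa+o(1),
\qquad
\frac1N\,\mathbb E\Big\|\sum_kv_kG_k\Big\|^2\le\kappa^2\Big(\sum_kv_k\Big)^2+o(1).
\tag{17}
$$

**Step 3: extracting a design.** Put $A_k=\kappa^{-1/2}B_kK^{1/2}$. This matrix has $N$ rows, and $A_k^TA_k=G_k/\kappa$. Taking $v=e_k$ in (17) gives

$$
\frac1N\,\mathbb E\|A_kA_k^T-I_N\|^2
=\frac{\mathbb E\operatorname{tr}G_k^2}{N\kappa^2}-\frac{2\,\mathbb E\operatorname{tr}G_k}{N\kappa}+1\to0 .
$$

Taking $v=e_k-e_1$ gives

$$
\frac1N\,\mathbb E\|A_k^TA_k-A_1^TA_1\|^2\to0 .
$$

Fix a realization of $Y(s^*)$ at which the sum of these $2\ell$ squared norms is at most its expectation. By (10), there are matrices $O_k$ with orthonormal rows such that

$$
A_k\approx O_k,\qquad O_k^TO_k\approx O_1^TO_1 .
$$

Set $L=\kappa^{-1/2}K^{1/2}O_1^T$. Then $B_kL=A_kO_1^T\approx O_kO_1^T$. The last matrix is square, and

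$$
(O_kO_1^T)(O_kO_1^T)^T=O_k(O_1^TO_1)O_k^T\approx O_k(O_k^TO_k)O_k^T=I_N .
$$

By (10) again, every $B_kL$ is $\approx$ an orthogonal matrix. Hence $\delta_{n_j}(\mathcal B)\to0$. ∎
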